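# Barron's Theorem for Invariant Networks at a Width Independent of the Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a neural network over a group makes it invariant, but multiplies its width by the order of the group. For permutation groups, periodic targets and uniformly distributed inputs, Lawrence (2022) reduced this factor to the ratio between the largest and smallest orbit in the target's spectrum. In dimension $n$, that ratio can still be $n!$. We remove the dependence on orbits, and we also remove the assumption of uniform inputs. Let $f$ be invariant under any subgroup of $S_n$, with Fourier coefficients of total mass $\mathcal N$. For uniform inputs, $\mathcal N^2/\epsilon^2$ hidden units suffice for an exactly invariant approximation with error $\epsilon$. For i.i.d. input coordinates with any density bounded by $L$, we prove that $(2\mathcal N/\epsilon)^{O(\log 2L)}$ units suffice, and that this exponent is optimal up to a constant factor. As a consequence, we determine the cost of invariance on Barron's original, non-periodic class on the cube. The worst-case width over all dimensions and permutation groups is $\exp(\Theta(\log^2(1/\epsilon)))$.

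**Keywords:** Invariance, permutation groups, approximation, Barron, product measures

## 1. Introduction

Architectures for sets, graphs and images usually enforce a permutation symmetry by sharing weights. In a two-layer network, this means that each hidden unit brings its whole orbit with it. Such networks are universal (Yarotsky, 2018; Ravanbakhsh, 2020), but an orbit may be exponentially large. Without the symmetry constraint, Barron (1993) showed that functions with suitably integrable Fourier transforms need only $O(\epsilon^{-2})$ units, in every dimension and for every input distribution.

The known invariant versions of this result depend on the group. Yang and Zhu (2025) sharpen the constant in the Barron rate for group-averaged networks, which use $|G|$ units per sampled neuron. The factor $|G|$ also appears in the ReLU constructions of Chen et al. (2026) and in the invariant tensor approximations of De las Cuevas et al. (2021). Tahmasebi and Weber (2025) show that enforcing exact symmetry by averaging can require a cost linear in $|G|$. Other work avoids averaging, for Sobolev targets (Soleymani et al., 2025) and Hölder targets (Siegel et al., 2026), but at rates whose exponents deteriorate with the dimension.

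The closest result to ours is that of Lawrence (2022), recalled below. It improves on averaging when the spectrum of the target contains no small orbits, and it relies on the orthogonality of the Fourier basis under uniform inputs. We therefore ask: *can the width of an invariant approximation be bounded with no reference to the group or the dimension, even when the Fourier basis is far from orthogonal?*

**Our Contributions** In Lawrence's setting, a short argument shows that invariance costs nothing (Theorem 2). Our main result is a polynomial width bound, uniform over all $n$ and all $G\le S_n$, for i.i.d. inputs with any bounded density (Theorem 3). Its exponent has the optimal order (Theorem 4). For Barron's non-periodic class, with ReLU or sigmoidal units, we deduce matching quasi-polynomial upper and lower bounds (Theorem 7).

**Preliminaries and Notation** A group $G\le S_n$ acts on $\mathbb R^n$ by permuting coordinates, and $[w]$ denotes the orbit of $w$. We write $e_w(x)=e^{2\pi i\langle w,x\rangle}$ and $P_G\phi(x)=\mathbb E_{g\in G}\,\phi(g^{-1}x)$. A two-layer network with $H$ units has the form
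$$\Phi(x)=a_0+\sum_{i=1}^H a_i\,\sigma(\langle v_i,x\rangle+b_i).$$
We call it a *$G$-invariant network* if, for every $g\in G$, the map $(a,v,b)\mapsto(a,gv,b)$ permutes its units. Every unit counts toward $H$, whether or not its parameters are shared.

For a probability measure $\mu$ on $[0,1]$, the norm of $L^2(\mu^{\otimes n})$ is $\|\cdot\|_\mu$. We write $\|\cdot\|_2$ when $\mu$ is uniform. In each of these spaces, $P_G$ is an orthogonal projection. Euclidean norms are written $|\cdot|$, Hamming distance is $d_H$, and logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Lawrence's Theorem** We state the result to be improved in terms of the total width.

**Theorem 1 (Lawrence (2022), Theorem 2)** *Let $f:[0,1]^n\to\mathbb R$ be $G$-invariant, with $\mathcal N=\sum_{w\in\mathbb Z^n}|\hat f(w)|$. Let $m$ and $M$ be the smallest and largest orbit sizes in the support of $\hat f$. For every multiple $H$ of $M$, some $G$-invariant cosine network with $H$ units satisfies*
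$$\|f-\Phi\|_2^2=O\Big(\frac Mm\cdot\frac{\mathcal N^2}{H}\Big).$$

## 2. Subgroups of $S_n$

In this section, $G\le S_n$ is arbitrary, and $f=\sum_{w\in\mathbb Z^n}\hat f(w)e_w$ is a real $G$-invariant function with $\sum_w|\hat f(w)|\le\mathcal N$. We begin with uniform inputs.

**Theorem 2** *For every integer $H\ge1$, some $G$-invariant cosine network with at most $H$ units satisfies*
$$\|f-\Phi\|_2^2\le\frac{\mathcal N^2}{H+1}.$$
*If $C_f=\sum_w\|w\|_1|\hat f(w)|$ is finite, then some $G$-invariant network with activation $\mathbb 1(s\ge0)$ and at most $H$ units satisfies $\|f-\Phi\|_2^2\le16C_f^2/H$.*

The proof (Appendix A.2) replaces sampling by Stechkin's classical thresholding argument (see DeVore, 1998). The set of large Fourier coefficients is automatically a union of orbits.

This argument needs orthogonality. Under any other input distribution, a huge orbit of tiny coefficients can add up to a significant function, which we can afford neither to keep nor to discard. Our main theorem shows that such an orbit can always be replaced by a few small ones.

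**Theorem 3** *Let $\mu$ be a probability measure on $[0,1]$ with density at most $L$, and let $0<\epsilon\le\mathcal N$. Then some $G$-invariant cosine network with at most*
$$\Big(\frac{2\mathcal N}{\epsilon}\Big)^{C\log(2L)}$$
*units satisfies $\|f-\Phi\|_\mu\le\epsilon$. The constant $C$ does not depend on $n$, $G$, $\mu$ or $f$.*

The proof is in Appendices A.3 and A.4. Its core is a structural statement: if $\|P_Ge_w\|_\mu^2\ge e^{-t}$, then $w$ is close to a frequency $z$ whose orbit has size $L^{O(t)}$. We find $z$ in three steps.

1. We embed $[w]$ in a Euclidean space and move to a highest mode of the Gaussian mixture centered on it. The orbit of this mode has doubling dimension $O(t)$ at scales up to $\sqrt t$.
2. We round the mode to an integer vector that many group elements change in only $O(t)$ coordinates.
3. A majority vote turns this approximate stability into a large exact stabilizer.

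We then expand $e_w$ around $z$ and apply thresholding to that expansion.

The logarithm in the exponent cannot be removed, as we prove in Appendix A.5.

**Theorem 4** *Let $L\ge8$ be an integer, let $\mu$ be uniform on $[0,1/L]$, and let $0<\epsilon\le1/50$. There exist $n$, $G\le S_n$ and a real $G$-invariant $f$ with $\sum_w|\hat f(w)|\le1$ for which the following holds. Every $G$-invariant network with $\|f-\Phi\|_\mu\le\epsilon$, whatever its activation and weights, has at least*
$$|G|\ge(1/\epsilon)^{(\log L)/8}$$
*units.*

**Remark 5 (Comparison to Lawrence)** *Theorem 2 removes the factor $M/m$ from Theorem 1, along with the requirement $H\ge M$. Both $M/m$ and $M$ equal $n!$ when $G=S_n$ and the spectrum contains $(1,\dots,1)$ and $(1,2,\dots,n)$. Lawrence's refined bound (her Theorem 5) still involves moments of the orbit sizes. The first bound of Theorem 2 is sharp within a factor of $4$ whenever $H+1$ is an odd prime (Appendix A.5).*

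**Remark 6 (Comparison to averaging and change of measure)** *In the setting of Theorem 3, group averaging gives width $O(|G|\mathcal N^2/\epsilon^2)$. Bounding the density of $\mu^{\otimes n}$ and applying Theorem 2 gives $O(L^n\mathcal N^2/\epsilon^2)$. For any fixed $L>1$, both can be exponential in $n$, whereas Theorem 3 gives a fixed polynomial in $\mathcal N/\epsilon$.*

## 3. Non-periodic Functions

Barron's class allows arbitrary real frequencies. We say that $f:[0,1]^n\to\mathbb R$ has *Barron constant at most $B$* if, for some complex measure $F$,
$$f(x)=f(0)+\int_{\mathbb R^n}(e_\omega(x)-1)\,dF(\omega)\qquad\text{and}\qquad\int\|\omega\|_1\,d|F|(\omega)\le B.$$
Up to an absolute factor, this is the constant that Barron (1993) associates with the cube. Unconstrained networks reach error $\epsilon$ on this class with $O(B^2/\epsilon^2)$ units.

After rescaling, Theorem 3 with $\mu$ uniform on $[0,1/L]$ covers functions on the unit cube that extend with period $L$. A period polynomial in $B/\epsilon$ turns out to be enough for every Barron function, in every dimension. This gives the following theorem, proved in Appendix A.6.

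**Theorem 7** *Let $\sigma$ be the cosine, the ReLU, or a bounded measurable sigmoidal function, and let $0<\epsilon\le B/2$. For every $n$, every $G\le S_n$ and every $G$-invariant $f$ with Barron constant at most $B$, some $G$-invariant network with at most*
$$C_\sigma\exp\big(C\log^2(B/\epsilon)\big)$$
*units satisfies $\|f-\Phi\|_2\le\epsilon$. Here $C_\sigma$ depends only on $\sigma$. Conversely, for all sufficiently small $\epsilon/B$, there are $n$, $G$ and such an $f$ for which $\exp(c\log^2(B/\epsilon))$ units are necessary, with any activation.*

Thus the dimension independence of Barron's Theorem survives under every permutation symmetry, but its polynomial rate does not.

**Remark 8 (Invariance without weight sharing)** *For cosine and ReLU networks and $\epsilon$ small, the lower bounds in Theorems 4 and 7 hold within a factor of $2$ even if only the function $\Phi$ is required to be invariant (Appendix A.5). Chen et al. (2026) prove a related factor-two comparison for ReLU networks.*

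## 4. Conclusion

For permutation groups and i.i.d. inputs of bounded density, the width of an invariant approximation can be bounded independently of the group and the dimension. The exponent is governed by the concentration of a single input coordinate. We have determined it only up to an absolute factor, and our constant $C$ is large. It would be interesting to know whether the exponent tends to $2$ as $L\to1$. We also leave open how much dependence between coordinates can be allowed, and whether deeper weight-sharing networks recover a polynomial rate on Barron's class.

## Appendix A. Proofs

### A.1. Standard tools

We use three known inequalities.

- **Maurey's Lemma** (Pisier, 1981). If $X$ is a random element of a Hilbert space with $\|X\|\le R$, then some average of $J$ values of $X$ lies within $R/\sqrt J$ of $\mathbb EX$.
- **Gibbs' variational inequality.** For probability measures $\pi,\pi'$ with the same finite support and any real function $h$, we have $\mathbb E_{\pi'}h\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^h$.
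- **Sudakov's minoration** (Ledoux and Talagrand, 1991, Theorem 3.18). If $b_1,\dots,b_N$ are points of a Euclidean space at pairwise distance at least $s$, and $\zeta$ is a standard Gaussian vector, then $\mathbb E\max_i\langle\zeta,b_i\rangle\ge cs\sqrt{\log N}$.

The Fourier coefficients of an invariant function are constant on orbits (Lawrence, 2022, Lemma 10). So if $\sum_vc_ve_v$ is a $G$-invariant trigonometric polynomial, its real part
$$\sum_v|c_v|\cos(2\pi\langle v,x\rangle+\arg c_v)\tag{1}$$
is a $G$-invariant network with one unit per frequency.

### A.2. Proof of Theorem 2

**Cosine units.** Put $\tau=\mathcal N/(H+1)$, and keep the frequencies with $|\hat f(w)|>\tau$. They form a $G$-invariant set of size at most $H$. By Parseval's identity, the squared error is at most $\tau\mathcal N$. Now apply (1).

**Threshold units.** We may assume $C_f>0$. Let $p$ range over the primitive vectors of $\mathbb Z^n$, with both signs included, and set
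$$F_p(s)=\frac12\sum_{k\ne0}\hat f(kp)e^{2\pi iks},\qquad b_p=\sum_{k\ne0}|k|\,|\hat f(kp)|.$$
Then $f=\hat f(0)+\sum_pF_p(\langle p,x\rangle)$ and $\sum_pb_p\|p\|_1=2C_f$. Each $F_p$ is real and has mean zero. Also $F_{gp}=F_p$ and $\|F_p'\|_{L^2[0,1]}\le\pi b_p$.

Put $\tau=4C_f/H$. For $b_p>0$, divide each period into $m_p=\lceil b_p/\tau\rceil$ equal half-open cells, and replace $F_p$ by its mean on each cell. By the Poincaré inequality, the error in $L^2[0,1]$ is at most $b_p/m_p\le\min(b_p,\tau)$.

As a function of $x$, this error has Fourier support in $\mathbb Zp\setminus\{0\}$. The errors for $p$ and $p'$ are therefore orthogonal unless $p'=\pm p$. The total squared error is at most
$$2\sum_p\min(b_p,\tau)^2\le4\tau C_f=16C_f^2/H.$$

If $b_p\le\tau$, the replacement is zero. Otherwise $m_p\le2b_p/\tau$. Since $\langle p,x\rangle$ ranges over an interval of length $\|p\|_1$ with integer endpoints, the replacement is a constant plus $m_p\|p\|_1$ threshold units. Their coefficients and biases are the same for $p$ and $gp$. The network is therefore invariant, and it has at most $4C_f/\tau=H$ units. ∎

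### A.3. Finding a frequency with a small orbit

In this subsection and the next, $\mu$ has density at most $L$, and $L\ge2$ is an integer. This loses nothing in Theorem 3, since $\max(2,\lceil L\rceil)\le2L$.

Let $\kappa(k)=\int e^{2\pi ikx}d\mu(x)$. For $a\in\mathbb Z$, let $\iota(a)$ be the function $2^{-1/2}e^{2\pi ia(x-x')}$ in $L^2(\mu\otimes\mu)$, which we regard as a real Hilbert space. Then
$$|\iota(a)-\iota(b)|^2=1-|\kappa(a-b)|^2.$$
For $w\in\mathbb Z^n$, write $\iota(w)=(\iota(w_1),\dots,\iota(w_n))$ and $D(w,w')=|\iota(w)-\iota(w')|^2$. Using $\sqrt{1-s}\le e^{-s/2}$ in each coordinate, we have
$$|\langle e_w,e_{w'}\rangle_\mu|\le e^{-D(w,w')/2},\qquad D(w,w')\le d_H(w,w').\tag{2}$$

**Lemma 9 (Geometry of one coordinate)** *(a) Any ball of radius $1/3$ contains $\iota(a)$ for at most $2L$ integers $a$. (b) If $a\ne b$, then $|\iota(a)-\iota(b)|\ge1/(2L)$.*

**Proof** By Parseval's identity, $\sum_k|\kappa(k)|^2$ is the integral of the squared density, which is at most $L$. So at most $2L$ integers $k$ satisfy $|\iota(k)-\iota(0)|^2\le1/2$. The distance $|\iota(a)-\iota(b)|$ depends only on $a-b$, and $(2/3)^2<1/2$, so (a) follows.

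If (b) failed for $k=a-b$, the triangle inequality would give $|\iota(jk)-\iota(0)|<1/2$ for all $2L+1$ integers $j$ with $|j|\le L$. This contradicts the same count. ∎

The next lemma uses the fact that a mode of a Gaussian mixture equals its own local mean, as in the mean-shift method of Fukunaga and Hostetler (1975).

**Lemma 10 (Orbits of modes)** *Let a finite group $G$ act orthogonally on a finite-dimensional Euclidean space $E$. Suppose that $y\in E$ and $t\ge1$ satisfy $\mathbb E_ge^{-|gy-y|^2/2}\ge e^{-t}$. Then there is $v\in E$ with $|v-y|^2\le2t$ such that, for every integer $j\ge0$,*
$$\mathbb P_g\big(|gv-v|\le2^{2-j}\sqrt t\big)\ge e^{-C(j+1)t}.$$

**Proof** Let $\nu$ be the uniform measure on $[y]$, and put $Z(a)=\int e^{-|\xi-a|^2/2}d\nu(\xi)$. This function is $G$-invariant and attains a maximum $Z^*\ge Z(y)\ge e^{-t}$ at some point $v$. Some point of $[y]$ must lie within $\sqrt{2t}$ of $v$. After moving $v$ within its orbit, we may assume $|v-y|^2\le2t$.

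Put $\beta(r)=\mathbb P_g(|gv-v|\le r)$. This is the fraction of $[v]$ lying within distance $r$ of any given point of $[v]$. Since $Z(v)\ge e^{-t}$,
$$\mathbb P_g(|gy-v|^2\le4t)\ge e^{-t}-e^{-2t}\ge e^{-2t}.$$
For these $g$, we have $|gv-v|\le|gv-gy|+|gy-v|\le4\sqrt t$. Hence $\beta(4\sqrt t)\ge e^{-2t}$. It remains to prove
$$\beta(r)\le e^{Ct}\beta(r/2)\qquad\text{for }0<r\le4\sqrt t.\tag{3}$$

For $b\in[v]$, define a probability measure by $d\pi_b(\xi)=e^{-|\xi-b|^2/2}d\nu(\xi)/Z^*$. Since $\nabla Z(b)=0$, the mean of $\pi_b$ is $b$. It follows that
$$\mathrm{KL}(\pi_b\|\pi_v)=\tfrac12\mathbb E_{\pi_b}\big(|\xi-v|^2-|\xi-b|^2\big)=\tfrac12|b-v|^2.$$
Directly from the definition, we also have $\mathbb E_{\pi_v}e^{|\xi-v|^2/2}=1/Z^*\le e^t$.

Let $U=\{b\in[v]:|b-v|\le r\}$ and $\lambda=r/(4\sqrt t)\le1$. For every $\zeta\in E$ and $b\in U$, Gibbs' inequality gives
$$\lambda\langle\zeta,b-v\rangle=\mathbb E_{\pi_b}\lambda\langle\zeta,\xi-v\rangle\le\frac{r^2}2+\log\mathbb E_{\pi_v}e^{\lambda\langle\zeta,\xi-v\rangle}.$$
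The right side does not depend on $b$. Now let $\zeta$ be a standard Gaussian vector. Two applications of Jensen's inequality give
$$\mathbb E_\zeta\log\mathbb E_{\pi_v}e^{\lambda\langle\zeta,\xi-v\rangle}\le\log\mathbb E_{\pi_v}e^{\lambda^2|\xi-v|^2/2}\le\lambda^2t.$$
Therefore
$$\mathbb E_\zeta\max_{b\in U}\langle\zeta,b-v\rangle\le\frac{r^2}{2\lambda}+\lambda t\le3r\sqrt t.$$
By Sudakov's minoration, a maximal $r/2$-separated subset of $U$ has at most $e^{Ct}$ points. The balls of radius $r/2$ around these points cover $U$, which proves (3). ∎

To return to integer frequencies, we round with a random radius, in the spirit of Călinescu et al. (2001). Fix a finite nonempty set $A\subset\mathbb Z$, and let $E_0$ be the real span of $\iota(A)$. For $s\in E_0$ and $\theta\in[1,2]$, define
$$\rho(s)=\min_{a\in A}|s-\iota(a)|,\qquad R_\theta(s)=\min\{a\in A:|s-\iota(a)|\le\theta\rho(s)\}.$$

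**Lemma 11 (Stable rounding)** *If $\theta$ is uniform on $[1,2]$, then for all $s,s'\in E_0$,*
$$\mathbb P_\theta\big(R_\theta(s)\ne R_\theta(s')\big)\le C\big(\rho(s)^2+L^6|s-s'|^2\big).$$

**Proof** Write $\rho=\rho(s)$ and $\Delta=|s-s'|$. For large $C$, the claim is trivial unless $\rho<1/8$ and $\Delta<1/(32L)$. We assume both.

Suppose first that $\rho\le1/(16L)$. Then $s$ and $s'$ both lie within $3/(32L)$ of a single point $\iota(a)$ with $a\in A$. By Lemma 9(b), both are at distance at least $13/(32L)$ from every other point of $\iota(A)$. So both round to $a$ for every $\theta$.

Now suppose that $\rho>1/(16L)$. If the roundings differ, then for some $a\in A$ exactly one of the numbers
$$|s-\iota(a)|-\theta\rho(s),\qquad|s'-\iota(a)|-\theta\rho(s')$$
is positive. Since $\rho(\cdot)$ is $1$-Lipschitz, these numbers differ by at most $3\Delta$. Hence $\big||s-\iota(a)|-\theta\rho\big|\le3\Delta$.

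For a fixed $a$, this event has probability at most $6\Delta/\rho$. It also forces $|s-\iota(a)|\le2\rho+3\Delta<1/3$, which leaves at most $2L$ choices of $a$ by Lemma 9(a). Using $1/\rho\le256L^2\rho$, the total probability is at most
$$12L\Delta/\rho\le3072\,L^3\Delta\rho\le1536\,(\rho^2+L^6\Delta^2).\qquad∎$$

Brailovsky et al. (1995) showed that a set which is almost fixed by every element of a group is close to an invariant set. We need a statement of this kind when only a small fraction of the group almost fixes the object.

**Lemma 12 (Majority vote)** *Suppose that $z\in\mathbb Z^n$ satisfies $\mathbb P_g(d_H(gz,z)\le r)\ge\alpha>0$. Then there is $z^*\in\mathbb Z^n$ with*
$$d_H(z^*,z)\le r,\qquad\|z^*\|_\infty\le\|z\|_\infty,\qquad|[z^*]|\le81^r\alpha^{-2}.$$

**Proof** Let $y,y'$ be independent and uniform on $U=\{u\in[z]:d_H(u,z)\le r\}$. Define $V=V(y,y')\in\mathbb Z^n$ as follows. The entry $V_j$ is the value occurring at least twice among $y_j,y'_j,z_j$, and is $0$ if these three values are distinct.

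If $y_j=z_j$, then $V_j=z_j$. Otherwise $V_j\in\{y_j,z_j,0\}$. So $V$ takes at most $3^r$ values once $y$ is given, and likewise once $y'$ is given. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The independence of $y$ and $y'$ gives $\mathsf I(V;y)\le\mathsf I(V;y\mid y')\le\mathsf H(V\mid y')$. Hence
$$\mathsf H(V)=\mathsf H(V\mid y)+\mathsf I(V;y)\le2r\log3.$$
Some value $z^*$ therefore has $\mathbb P(V=z^*)\ge9^{-r}$. It satisfies the first two claims by construction.

To bound its orbit, we define a second random vector $X$. Draw $u,u'$ independently and uniformly from the whole orbit $[z]$. Where $u_j=u'_j$, set $X_j=u_j$. At each other coordinate, choose independently and uniformly among the three options $u_j$, $u'_j$ and $0$. The law of $X$ is $G$-invariant.

With probability at least $\alpha^29^{-r}$, both $u$ and $u'$ lie in $U$ and $V(u,u')=z^*$. In that event, $z^*$ agrees with $u$ and $u'$ wherever they agree with each other. At the remaining coordinates, of which there are at most $2r$, the entry $z^*_j$ is one of the three options. Thus $\mathbb P(X=z^*)\ge\alpha^281^{-r}$. Every point of $[z^*]$ has the same probability, which proves the last claim. ∎

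**Proposition 13** *Let $w\in\mathbb Z^n$ and $t\ge1$ satisfy $\|P_Ge_w\|_\mu^2\ge e^{-t}$. Then there is $z\in\mathbb Z^n$ with*
$$D(z,w)\le Ct,\qquad\|z\|_\infty\le\|w\|_\infty,\qquad|[z]|\le L^{Ct}.$$

**Proof** Let $A$ be the set of entries of $w$, and let $G$ permute the factors of $E=E_0^n$. By (2),
$$e^{-t}\le\|P_Ge_w\|_\mu^2=\mathbb E_g\langle e_{gw},e_w\rangle_\mu\le\mathbb E_ge^{-|g\iota(w)-\iota(w)|^2/2}.$$
Apply Lemma 10 with $y=\iota(w)$ and $j=2+\lceil3\log_2L\rceil$. We obtain $v=(v_1,\dots,v_n)$ with $|v-\iota(w)|^2\le2t$ such that the set
$$\Gamma=\{g\in G:|gv-v|\le L^{-3}\sqrt t\}$$
has density at least $L^{-Ct}$ in $G$.

Let $z^\theta=(R_\theta(v_1),\dots,R_\theta(v_n))$. Since $\sum_i\rho(v_i)^2\le|v-\iota(w)|^2\le2t$, we have $|\iota(z^\theta)-v|\le2\sqrt{2t}$. So $D(z^\theta,w)\le18t$ for every $\theta$.

The same rule rounds every coordinate, so $gz^\theta$ is the rounding of $gv$. Summing Lemma 11 over the coordinates gives, for each $g\in\Gamma$,
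$$\mathbb E_\theta\,d_H(gz^\theta,z^\theta)\le C\Big(\sum_i\rho(v_i)^2+L^6|gv-v|^2\Big)\le3Ct.$$
Fix $\theta$ for which the average of $d_H(gz^\theta,z^\theta)$ over $g\in\Gamma$ is at most $3Ct$. By Markov's inequality, this distance is at most $6Ct$ for at least half of $\Gamma$.

Apply Lemma 12 to $z^\theta$ with $r=6Ct$ and $\alpha=|\Gamma|/(2|G|)$, and call the result $z$. Its orbit has size $L^{O(t)}$, and $\|z\|_\infty\le\|z^\theta\|_\infty\le\|w\|_\infty$. Each coordinate contributes at most $1$ to $D$, so $D(z,w)\le18t+r$. ∎

### A.4. Proof of Theorem 3

We first approximate a single orbit. The *mass* of a trigonometric polynomial is the sum of the absolute values of its coefficients.

**Lemma 14** *For every $w\in\mathbb Z^n$ and $t\ge1$, there is a $G$-invariant trigonometric polynomial $\phi_w$ with*
$$\|P_Ge_w-\phi_w\|_\mu\le2e^{-t/2}.$$
*Its mass and its number of frequencies are at most $L^{Ct}$. Each of its frequencies has $\ell^1$ norm at most $L^{Ct}\|w\|_1$.*

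**Proof** If $\|P_Ge_w\|_\mu^2<e^{-t}$, take $\phi_w=0$. Otherwise, take $z$ from Proposition 13, and let $K\le G$ be its stabilizer. Put
$$u=w-z,\qquad S=\operatorname{supp}u,\qquad d_j=1-|\kappa(u_j)|^2,\qquad D=\sum_jd_j\le Ct.$$
Lemma 9(b) gives $|S|\le4L^2D$. Since $K$ fixes $z$,
$$P_Ge_w=P_G(e_z\cdot P_Ke_u).\tag{4}$$
We approximate $P_Ke_u$ in two steps, and then substitute the result into (4).

**Truncation.** We use the orthogonal decomposition of Hoeffding (1948). For $s\in\mathbb Z^n$, let
$$\chi_s(x)=\prod_{j:\,s_j\ne0}\big(e^{2\pi is_jx_j}-\kappa(s_j)\big).$$
Each factor has mean zero, so $\chi_s$ and $\chi_{s'}$ are orthogonal whenever $s$ and $s'$ have different supports. Let $u_T$ be the vector equal to $u$ on $T$ and to zero elsewhere. Then
$$e_u=\sum_{T\subseteq S}\Big(\prod_{j\in S\setminus T}\kappa(u_j)\Big)\chi_{u_T}.$$
The term indexed by $T$ has squared norm $\prod_{j\in T}d_j\prod_{j\in S\setminus T}(1-d_j)$. Let $\psi$ be the sum of the terms with $|T|\le k$, where $k=\lceil2(D+t)\rceil$. Weighting each term by $2^{|T|-k}$ gives
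$$\|e_u-\psi\|_\mu^2\le2^{-k}\prod_{j\in S}(1+d_j)\le2^{-k}e^D\le e^{-t}.\tag{5}$$
The coefficients in this expansion have modulus at most $1$. The number of terms in $\psi$ is
$$N:=\sum_{i\le k}\binom{|S|}i\le L^{2k}(1+L^{-2})^{|S|}\le L^{2k}e^{4D}\le L^{Ct}.$$

**Thresholding.** Since $\chi_s(g^{-1}x)=\chi_{gs}(x)$, averaging the coefficients over $K$ gives $P_K\psi=\sum_sc_s\chi_s$. Here $c_s$ is constant on $K$-orbits, $\sum_s|c_s|\le N$, and $c_s=0$ unless $|\operatorname{supp}s|\le k$.

Any finite sum over vectors $s$ with $|\operatorname{supp}s|\le k$ satisfies
$$\Big\|\sum_sa_s\chi_s\Big\|_\mu^2\le L^k\sum_s|a_s|^2.\tag{6}$$
To see this, note that by orthogonality we may assume all $s$ have the same support $T$. Then $\sum a_s\chi_s$ is the image of $\sum a_se_s$ under the orthogonal projection $\prod_{j\in T}(I-\mathbb E_j)$, where $\mathbb E_j$ integrates $x_j$ against $\mu$. The function $\sum a_se_s$ depends only on the coordinates in $T$, whose joint density is at most $L^k$. Parseval's identity now gives (6).

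Let $\psi'$ consist of the terms of $P_K\psi$ with $|c_s|>\tau$, where $\tau=e^{-t}/(NL^k)$. This function is $K$-invariant and has at most $N/\tau$ terms. By (6), $\|P_K\psi-\psi'\|_\mu^2\le L^k\tau N=e^{-t}$. Together with (5), this gives
$$\|P_Ke_u-\psi'\|_\mu\le2e^{-t/2}.$$
Expanding each $\chi_s$ into exponentials shows that $\psi'$ has at most $2^kN/\tau\le L^{Ct}$ frequencies, and mass at most $2^kN\le L^{Ct}$.

**Averaging.** Set $\phi_w=P_G(e_z\psi')$. The error bound follows from (4), because $|e_z|=1$ and $P_G$ is a contraction. Since $e_z\psi'$ is $K$-invariant, $\phi_w$ is an average of only $[G:K]=|[z]|\le L^{Ct}$ of its translates. This bounds the number of frequencies, and averaging does not increase mass.

Finally, each frequency of $\phi_w$ is a permutation of some $z+u_T$. That vector agrees with $w$ outside $S$, and its entries are bounded by $\|w\|_\infty$. Its $\ell^1$ norm is therefore at most $(1+|S|)\|w\|_1\le L^{Ct}\|w\|_1$. ∎

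**Proof of Theorem 3** By invariance, $f=\sum_w\hat f(w)P_Ge_w$, and $\|P_Ge_w\|_\mu\le1$. Let $J=\lceil4\mathcal N^2/\epsilon^2\rceil$. Maurey's Lemma gives frequencies $w_1,\dots,w_J$ in the support of $\hat f$, and coefficients with $\sum_i|c_i|\le\mathcal N$, such that
$$\Big\|f-\sum_{i=1}^Jc_iP_Ge_{w_i}\Big\|_\mu\le\epsilon/2.$$
Apply Lemma 14 to each $w_i$ with $t=2\log(4\mathcal N/\epsilon)$, so that $2e^{-t/2}=\epsilon/(2\mathcal N)$. Then $\Phi=\operatorname{Re}\sum_ic_i\phi_{w_i}$ satisfies $\|f-\Phi\|_\mu\le\epsilon$. By (1), it is a $G$-invariant network with at most
$$W:=JL^{Ct}\le(2\mathcal N/\epsilon)^{C'\log L}$$
units, where $C'$ is absolute. ∎

**Corollary 15 (Other activations)** *In Theorem 3, suppose also that $\hat f$ is supported on $\|w\|_1\le R$, where $R\ge1$. Let $\sigma$ be as in Theorem 7. Then some $G$-invariant $\sigma$-network with at most $C_\sigma R\,(2\mathcal N/\epsilon)^{C\log(2L)}$ units has error at most $2\epsilon$.*

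**Proof** In the cosine network just constructed, the output weights have total modulus at most $\mathcal NW$. On the cube, every cosine is evaluated within $[-3\pi RW,3\pi RW]$.

On this interval, the cosine can be approximated uniformly to within $W^{-2}$ by a constant plus $O_\sigma(RW^3)$ units. For the ReLU, use linear interpolation. For a sigmoidal $\sigma$, take a staircase approximation of mesh $h$, and replace each step $\mathbb 1(s\ge s_i)$ by $\sigma(\Lambda(s-s_i))$. At any point $s$, at most one node satisfies $|s-s_i|<h/2$, and it adds error at most $h(1+\|\sigma\|_\infty)$. The error from the other nodes tends to zero uniformly as $\Lambda\to\infty$.

Substitute this same univariate network for every cosine. The result is $G$-invariant and has $O_\sigma(RW^4)$ units. The additional error is at most $\mathcal N/W\le\epsilon$. ∎

### A.5. Proof of Theorem 4

Let $\kappa=\kappa(1)$ and $\gamma=1-|\kappa|^2$. For independent $x,x'\sim\mu$,
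$$\gamma=\mathbb E\big[1-\cos2\pi(x-x')\big]\le2\pi^2\,\mathbb E(x-x')^2\le4/L^2.$$
Lemma 9(b) gives $\gamma\ge1/(4L^2)$. By Bertrand's postulate, there is a prime $q$ with $1/(2\gamma)<q\le1/\gamma$. Since $L\ge8$, we have $L<q\le4L^2$. In particular, $q=2h+1$ with $h\ge5$.

**One block.** Index $q$ coordinates by $\mathbb Z_q$, and consider the cyclically invariant function
$$\phi(x)=\frac1q\sum_{s\in\mathbb Z_q}e^{2\pi i(x_{s+1}+\dots+x_{s+h})}.$$
Let $\eta_j=e^{2\pi ix_j}-\kappa$, so that $\|\eta_j\|_\mu^2=\gamma$. Expand $\phi$ in the orthogonal products $\prod_{j\in T}\eta_j$. If $i$ and $j$ are at cyclic distance $\ell\in\{1,\dots,h\}$, the coefficient of $\eta_i\eta_j$ is $\kappa^{h-2}(h-\ell)/q$. There are $q$ pairs at each distance.

The projection $P_{S_q}$ replaces these coefficients by their mean. Keeping only the terms with $|T|=2$, we get
$$\|\phi-P_{S_q}\phi\|_\mu^2\ge(1-\gamma)^{h-2}\,\frac{\gamma^2}q\sum_{\ell=1}^h\Big(\ell-\frac{h+1}2\Big)^2=(1-\gamma)^{h-2}\gamma^2\,\frac{h(h^2-1)}{12q}\ge\frac1{1152}.$$
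The last step uses $(1-\gamma)^{h-2}\ge1-h\gamma\ge1/2$, $\gamma\ge1/(2q)$, and $12h(h^2-1)\ge q^3$ for $h\ge5$.

**Many blocks.** Let $G=\mathbb Z_q^d$ act on $d$ blocks of $q$ coordinates by independent cyclic shifts. Put $\Psi(x)=\prod_{b=1}^d\phi(x^{(b)})$. Let $\Pi_b$ average over all permutations of block $b$, and let $Q=\prod_b(I-\Pi_b)$.

The operator $Q$ is an orthogonal projection that preserves real functions, and $\|Q\Psi\|_\mu^2\ge1152^{-d}$ by independence of the blocks. So one of $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$, which we call $f$, satisfies $\|Qf\|_\mu\ge48^{-d}$. This $f$ is $G$-invariant and has mass at most $1$. Its frequencies have $\ell^1$ norm $dh$.

Suppose that a $G$-invariant network $\Phi$ has fewer than $q^d$ units. Then each weight vector has an orbit smaller than $G$, so it is fixed by an element that shifts some block $b$ nontrivially. As $q$ is prime, the weight vector is constant on that block. The corresponding unit is therefore annihilated by $I-\Pi_b$. Hence $Q\Phi=0$, and
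$$\|f-\Phi\|_\mu\ge\|Qf\|_\mu\ge48^{-d}.\tag{7}$$
Take $d=\lfloor\log_{50}(1/\epsilon)\rfloor$. Then $48^{-d}>\epsilon$. Also $d\ge\frac12\log_{50}(1/\epsilon)\ge\frac18\log(1/\epsilon)$, so $q^d\ge L^d\ge(1/\epsilon)^{(\log L)/8}$. ∎

**Proof of Remark 8** Let $d\ge2$, and suppose that a network with $H<q^d/2$ units computes a $G$-invariant function on the input cube. We show that $Q\Phi=0$ there, so that (7) still holds.

A cosine network is a constant plus at most $2H$ exponentials. By linear independence, $G$ permutes the frequencies that have nonzero coefficients. The stabilizer argument above then applies to each of them.

On the open cube, a ReLU network is an affine function plus $\sum_ic_i|\langle v_i,x\rangle+b_i|$. Here we may take $c_i\ne0$ and $|v_i|=1$, with distinct hyperplanes that all meet the open cube. These hyperplanes make up the non-smooth locus, so $G$ permutes them. Each $v_i$ thus has an orbit of size at most $2H$, and the stabilizer argument applies again. Finally, $Q$ annihilates affine functions when $d\ge2$. ∎

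**Sharpness in Remark 5** Let $q=H+1$ be an odd prime, let $G=\mathbb Z_q$, and let $f=\frac1q\sum_j\cos2\pi(x_j+2x_{j+1})$, which has mass $1$. Every weight vector of an invariant network with at most $H$ units is constant, so $\Phi$ is $S_q$-invariant. Hence
$$\|f-\Phi\|_2^2\ge\|f\|_2^2-\|P_{S_q}f\|_2^2=\frac1{2q}-\frac1{2q(q-1)}\ge\frac1{4(H+1)}.\qquad∎$$

### A.6. Proof of Theorem 7

By scaling, we may assume $B=1$.

**Upper bound.** Put $\delta=\epsilon/45$ and $L=\lceil\delta^{-3}\rceil$. For $\omega\ne0$, let $\alpha_\omega=(e_\omega-1)/\|\omega\|_1$. On the cube, $|\alpha_\omega|\le2\pi$. By Maurey's Lemma, $f-f(0)$ lies within $\delta$ of a finite sum $\sum_ic_i\alpha_{\omega_i}$ with $\sum_i|c_i|\le1$.

We claim that for each $\omega$ there is a trigonometric polynomial $\beta_\omega$, with mass at most $2/\delta$ and integer frequencies of $\ell^1$ norm at most $L/\delta$, such that
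$$\|\alpha_\omega-\beta_\omega(\cdot/L)\|_2\le42\delta.$$
There are three cases.

*Case 1: $\|\omega\|_1>1/\delta$.* Then $|\alpha_\omega|\le2\delta$, and we take $\beta_\omega=0$.

*Case 2: $\delta\le\|\omega\|_1\le1/\delta$.* Round each entry of $L\omega$ toward zero to get $w\in\mathbb Z^n$, and put $r=\omega-w/L$. Then $|r_j|\le\min(|\omega_j|,1/L)$, so $|r|^2\le\|\omega\|_1/L$. Let $x_0$ be the center of the cube. By independence of the coordinates,
$$\|e_r-e_r(x_0)\|_2\le2\pi\|\langle r,x-x_0\rangle\|_2=\frac{2\pi|r|}{\sqrt{12}}\le2|r|.$$
Hence $\beta_\omega=(e_r(x_0)e_w-1)/\|\omega\|_1$ has error at most $2/\sqrt{L\|\omega\|_1}\le2\delta$.

*Case 3: $\|\omega\|_1<\delta$.* Put $\omega'=\delta\omega/\|\omega\|_1$. By Taylor's theorem, both $\alpha_\omega$ and $\alpha_{\omega'}$ lie within $2\pi^2\delta$ of the linear function $2\pi i\langle\omega,x\rangle/\|\omega\|_1$. Take $\beta_\omega=\beta_{\omega'}$ from Case 2. The error is at most $(4\pi^2+2)\delta\le42\delta$.

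Now set $\tilde f=\operatorname{Re}P_G\sum_ic_i\beta_{\omega_i}$. Since $f$ is real and invariant,
$$\|f-f(0)-\tilde f(\cdot/L)\|_2\le43\delta.$$
When $x$ is uniform on the cube, the coordinates of $x/L$ are i.i.d. with density at most $L$. Apply Corollary 15 to $\tilde f$ with $\mathcal N=2/\delta$, $R=L/\delta$ and accuracy parameter $\delta$. Divide the resulting input weights by $L$, and add the constant $f(0)$. The total error is at most $45\delta=\epsilon$. The number of units is at most
$$C_\sigma\frac L\delta\Big(\frac4{\delta^2}\Big)^{C\log(2L)}\le C_\sigma\exp\big(C'\log^2(1/\epsilon)\big).$$

**Lower bound.** Let $d=\lfloor\log_{200}(1/\epsilon)\rfloor$, and assume $d\ge3$. Take the function $f$ of Appendix A.5 with $d$ blocks and $L=2^d$. On the unit cube, $f(x/L)$ has Barron constant at most $dh/L\le2dL\le4^d$. So $4^{-d}f(x/L)$ has Barron constant at most $1$.

By (7), every $G$-invariant network with fewer than $q^d$ units has error at least $192^{-d}>\epsilon$ on this function. Since $q^d\ge2^{d^2}\ge\exp(c\log^2(1/\epsilon))$, the theorem follows. ∎
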